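# A Short Proof of Strong Convergence for the Hybrid Gradient-Projection Algorithm

Claude

*Autonomous unpublished manuscript*

Tian and Li showed that their hybrid gradient-projection algorithm converges in norm to the minimizer selected by a strongly monotone, Lipschitz variational inequality. We derive their theorem from a single one-step inequality. The objective is convex, attains its minimum, and has an $L$-Lipschitz gradient on a closed convex set containing the iterates. The step sizes eventually lie in a compact subinterval of $(0,2/L)$, and the nonnegative control parameters tend to zero with divergent sum. The proof needs no theory of averaged mappings, no demiclosedness principle, no preliminary bound on the iterates, and no lemma on real sequences.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $f:C\to\mathbb R$ is convex and Fréchet differentiable, with $\nabla f$ $L$-Lipschitz on $C$ for some $L>0$. We suppose that the problem

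$$\min_{x\in C} f(x)\tag{1.1}$$

has a nonempty solution set $S$. Write $P_C$ for the metric projection onto $C$, and put

$$V_\lambda x=P_C(x-\lambda\nabla f(x)).$$

The gradient-projection iteration $x_{n+1}=V_{\lambda_n}x_n$ of Levitin and Polyak [2] converges weakly to a point of $S$ when

$$0<\liminf_{n\to\infty}\lambda_n\le\limsup_{n\to\infty}\lambda_n<\frac2L.\tag{1.2}$$

Xu [3] obtained norm convergence by averaging each step with a contraction $h$. Tian and Li [1] added a strongly monotone operator $F$, as in Yamada's hybrid steepest descent method [4], and studied

$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\mu\theta_nF)V_{\lambda_n}x_n,\qquad n\ge0.\tag{1.3}$$

In their work $F$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $h$ has contraction coefficient $\rho\in(0,1)$, and

$$0<\mu<\frac{2\eta}{\kappa^2},\qquad 0<\gamma\rho<\mu\Big(\eta-\frac{\mu\kappa^2}{2}\Big).\tag{1.4}$$

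Their main result [1, Theorem 3.5] further assumes (1.2), $\theta_n\in[0,1]$, and

$$\theta_n\to0,\qquad \sum_n\theta_n=\infty,\tag{1.5}$$

$$\sum_n|\theta_{n+1}-\theta_n|<\infty,\qquad\sum_n|\lambda_{n+1}-\lambda_n|<\infty.\tag{1.6}$$

It states that the sequence $\{x_n\}\subset C$ converges in norm to the unique solution of

$$x^*\in S,\qquad\langle(\mu F-\gamma h)x^*,z-x^*\rangle\ge0\quad\text{for all }z\in S.\tag{1.7}$$

The proof in [1] rests on four ingredients:

- nonexpansiveness of $V_\lambda$, which comes from the Baillon–Haddad theorem [5];
- a contraction estimate for $I-\mu\theta F$, which yields boundedness of the iterates;
- the demiclosedness principle, applied along a subsequence on which the step sizes converge;
- Xu's lemma on real sequences [6], used first to get $x_{n+1}-x_n\to0$ and again to conclude.

May [7] treats a related viscosity scheme along the same lines. The shortest approaches known to us skip the estimate of $x_{n+1}-x_n$ by means of Maingé's subsequence lemma [8] or its consequence due to Saejung and Yotkaew [9]; see also [10]. They avoid conditions such as (1.6), but keep the operator theory, the boundedness step, and demiclosedness, and they need a stronger lemma on sequences. Aoyama and Kimura [11] instead reduce hybrid steepest descent to Halpern's iteration, whose convergence must then be proved.

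The proof below uses none of these four ingredients. We define an energy $E_n\ge\frac12\|x_n-x^*\|^2$ and show that, for each $\varepsilon>0$ and all large $n$,

$$E_{n+1}-\varepsilon\le\Big(1-\frac{\sigma\theta_n}{2}\Big)(E_n-\varepsilon),\qquad\sigma=\mu\eta-\gamma\rho .$$

Iterating this inequality proves the theorem. Condition (1.6) is not needed, and (1.4) is weakened to $\gamma\rho<\mu\eta$. Applied to a single fixed point, the same inequality gives the convergence theorem for the implicit scheme [1, Theorem 3.2].

The closest earlier argument is May's [12] for gradient projection with a Tikhonov term, which was inspired by [13]. It too works with function values and tests the projection inequality at a minimizer and at the preceding iterate. However, it uses a potential for the perturbation and decreasing parameters, neither of which is available in (1.3). It also passes through the Tikhonov minimizers and Xu's lemma. Adding two such tests to form an energy is a familiar device [14, 15], and Lemma 2.3 below is a form of the classical exterior penalty argument. Our contribution is to combine these ideas into Proposition 3.1, which replaces all analysis of subsequences of the iterates.

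## 2. Preliminaries

From now on $F:C\to H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, $h:C\to H$ is $\rho$-Lipschitz, and $\mu,\gamma>0$ satisfy $\gamma\rho<\mu\eta$. Put

$$G=\mu F-\gamma h,\qquad\sigma=\mu\eta-\gamma\rho>0,\qquad\ell=\mu\kappa+\gamma\rho .$$

By the triangle and Cauchy–Schwarz inequalities, $G$ is $\ell$-Lipschitz and $\langle Gx-Gy,x-y\rangle\ge\sigma\|x-y\|^2$ on $C$. After subtracting a constant from $f$, we assume that

$$\min_C f=0.$$

We use three textbook facts. The first is Banach's contraction principle. The second is that bounded closed convex subsets of $H$ are weakly compact. The third is that the projection onto a nonempty closed convex set $D$ is nonexpansive and that, for $y\in D$,

$$y=P_Du\iff\langle u-y,y-z\rangle\ge0\quad\text{for all }z\in D.\tag{2.1}$$

The first two lemmas are standard, and we include their proofs.

**Lemma 2.1** (cf. [14]). *If $x,z\in C$, $\lambda>0$, and $y=V_\lambda x$, then*

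$$f(y)-f(z)\le\frac1\lambda\langle x-y,y-z\rangle+\frac L2\|x-y\|^2.$$

*Proof.* Integration of $\nabla f$ along $[x,y]$ and convexity give, respectively,

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|x-y\|^2,\qquad f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle.$$

Subtract, and note that $\lambda\langle\nabla f(x),y-z\rangle\le\langle x-y,y-z\rangle$ by (2.1). ∎

**Lemma 2.2.** *Problem (1.7) has exactly one solution $x^*$.*

*Proof.* For $t=\sigma/\ell^2$, expanding the square gives

$$\|(I-tG)x-(I-tG)y\|^2\le(1-\sigma^2/\ell^2)\|x-y\|^2.$$

Thus $P_S(I-tG)$ is a contraction of the closed convex set $S$. By (2.1), its fixed points are precisely the solutions of (1.7). ∎

The next lemma extends the variational inequality from $S$ to all of $C$, at the price of a multiple of $f$. It is our only use of compactness.

**Lemma 2.3.** *For every $\beta>0$ there is $N\ge0$ such that*

$$2\langle Gy,y-x^*\rangle\ge\sigma\|y-x^*\|^2-Nf(y)-\beta\quad\text{for all }y\in C.$$

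*Proof.* Let $q(y)=\sigma\|y-x^*\|^2+2\langle Gx^*,y-x^*\rangle$. Strong monotonicity gives $2\langle Gy,y-x^*\rangle\ge\sigma\|y-x^*\|^2+q(y)$. It therefore suffices to show that one of the sets

$$B_N=\{y\in C:\ q(y)+Nf(y)\le-\beta\},\qquad N=0,1,2,\dots,$$

is empty. These sets are closed and convex. They are bounded and decreasing, since $q$ is coercive and $f\ge0$. If none were empty, weak compactness would give a common point $y$. Then $f(y)=0$ and $q(y)\le-\beta$, whereas $q\ge0$ on $S$ by (1.7). ∎

## 3. Main Results

Fix $0<a\le b<2/L$ and let $K=3/(1/b-L/2)>0$. For $x\in C$ and $\lambda\in[a,b]$, define the energy

$$E(x,\lambda)=\|y-x^*\|^2+\|x-y\|^2+(K+2a)f(y),\qquad y=V_\lambda x.$$

All three terms are nonnegative, so

$$\|x-x^*\|^2\le2E(x,\lambda).\tag{3.1}$$

**Proposition 3.1.** *For every $\varepsilon>0$ there is $\delta\in(0,1/(2\sigma)]$ with the following property. If $\theta\in[0,\delta]$, $\lambda,\lambda'\in[a,b]$, and $x,x'\in C$ satisfy*

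$$x'=\theta\gamma h(x)+(I-\mu\theta F)V_\lambda x,$$

*then*

$$E(x',\lambda')-\varepsilon\le\Big(1-\frac{\sigma\theta}{2}\Big)\big(E(x,\lambda)-\varepsilon\big).\tag{3.2}$$

*Proof.* Write $y=V_\lambda x$, $d=\|y-x^*\|$, $r=\|x-y\|$, and $E=E(x,\lambda)$. Define $y',d',r',E'$ in the same way from $x',\lambda'$. Then $x'=y-\theta g$, where $g=\mu Fy-\gamma h(x)$ satisfies

$$\|g-Gy\|\le\ell r,\qquad\|g\|\le\|Gx^*\|+\ell(d+r).\tag{3.3}$$

(1) *The projection step.* Apply Lemma 2.1 at $x'$ with $z=x^*$, and multiply by $2\lambda'$. Since $2\langle x'-y',y'-x^*\rangle=\|x'-x^*\|^2-d'^2-r'^2$ and $a\le\lambda'<2/L$, we get

$$d'^2+2af(y')\le\|x'-x^*\|^2+r'^2.$$

Apply it again with $z=y$, and multiply by $K$. Since $y'-y=-\theta g-(x'-y')$ and $K(1/\lambda'-L/2)\ge3$, we get

$$Kf(y')-Kf(y)\le\frac Ka\theta\|g\|r'-3r'^2\le\frac{K^2}{4a^2}\theta^2\|g\|^2-2r'^2.$$

The sum of these two inequalities is

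$$E'\le\|x'-x^*\|^2+Kf(y)+\frac{K^2}{4a^2}\theta^2\|g\|^2.\tag{3.4}$$

The coefficient of $f(y)$ here is smaller by $2a$ than it is in $E$. This margin will pay for the penalty in Lemma 2.3.

(2) *The correction step.* By (3.3) and $2\theta\ell rd\le\frac12r^2+2\theta^2\ell^2d^2$,

$$\begin{aligned}\|x'-x^*\|^2&=d^2-2\theta\langle g,y-x^*\rangle+\theta^2\|g\|^2\\&\le d^2+\tfrac12r^2-2\theta\langle Gy,y-x^*\rangle+\theta^2\big(2\ell^2d^2+\|g\|^2\big).\end{aligned}$$

Insert this in (3.4). By (3.3) and $d^2+r^2\le E$, the terms containing $\theta^2$ total at most $M\theta^2(1+E)$, where $M$ depends only on $K/a$, $\ell$, and $\|Gx^*\|$. Lemma 2.3 with $\beta=\sigma\varepsilon/4$ now gives

$$E'\le(1-\sigma\theta)d^2+\tfrac12r^2+(K+N\theta)f(y)+\beta\theta+M\theta^2(1+E).\tag{3.5}$$

Choose $\delta>0$ so small that

$$\tfrac12\le1-\sigma\delta,\qquad K+N\delta\le(1-\sigma\delta)(K+2a),\qquad M\delta\le\min\{\beta,\sigma/2\}.$$

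This choice does not depend on $x,x',\lambda,\lambda'$. For $\theta\le\delta$, the first three terms on the right of (3.5) total at most $(1-\sigma\theta)E$, and the last two at most $\frac{\sigma\theta}{2}(\varepsilon+E)$. This is (3.2). ∎

We first deduce the result for the implicit scheme. Like [1, Theorem 3.2], it concerns a given family of solutions. The existence of that family is neither reproved nor needed here.

**Theorem 3.2.** *Under the assumptions of Section 2, suppose that for all small $s>0$ the numbers $\lambda_s\in[a,b]$ and the points $x_s\in C$ satisfy*

$$x_s=s\gamma h(x_s)+(I-s\mu F)V_{\lambda_s}x_s.$$

*Then $x_s$ converges in norm, as $s\to0$, to the solution $x^*$ of (1.7).*

*Proof.* Given $\varepsilon>0$, apply Proposition 3.1 with $x=x'=x_s$, $\lambda=\lambda'=\lambda_s$, and $\theta=s\in(0,\delta]$. It yields $E(x_s,\lambda_s)\le\varepsilon$, so $\|x_s-x^*\|^2\le2\varepsilon$ by (3.1). ∎

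We now turn to the main theorem.

**Theorem 3.3.** *Under the assumptions of Section 2, let $\lambda_n>0$ satisfy (1.2) and let $\theta_n\ge0$ satisfy (1.5). Then every sequence $\{x_n\}\subset C$ satisfying (1.3) converges in norm to the unique solution $x^*$ of (1.7).*

*Proof.* Choose $[a,b]\subset(0,2/L)$ containing $\lambda_n$ for all large $n$, and for these $n$ put $E_n=E(x_n,\lambda_n)$. Given $\varepsilon>0$, take $\delta$ from Proposition 3.1, and take $m$ such that $\theta_n\le\delta$ and $\lambda_n\in[a,b]$ for $n\ge m$. Iterating (3.2) gives

$$E_n-\varepsilon\le(E_m-\varepsilon)\prod_{k=m}^{n-1}\Big(1-\frac{\sigma\theta_k}{2}\Big),\qquad n>m.$$

The product tends to zero because $\sum_k\theta_k=\infty$. Hence $\limsup_nE_n\le\varepsilon$ for every $\varepsilon>0$, and (3.1) gives $x_n\to x^*$. ∎

Since (1.4) implies $\gamma\rho<\mu\eta$, Theorem 3.3 contains [1, Theorem 3.5]. The requirement $x_n\in C$ says only that (1.3) is defined, because $f$ and $h$ are given on $C$. The algebraic stability condition placed on $C$ in [1] is not otherwise needed. The requirement holds automatically if $C\pm C\subset C$ and $F,h$ map $C$ into itself, since $C$ is then a linear subspace. It also holds automatically for Xu's scheme.

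**Corollary 3.4** (cf. [3]). *Let $h:C\to C$ be a contraction, let $\lambda_n>0$ satisfy (1.2), and let $\theta_n\in[0,1]$ satisfy (1.5). For any $x_0\in C$, the sequence*

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)V_{\lambda_n}x_n$$

*converges in norm to the unique point $x^*$ with $x^*=P_Sh(x^*)$.*

*Proof.* The iterates stay in $C$ by convexity. Apply Theorem 3.3 with $F=I$ and $\mu=\gamma=1$, and use (2.1). ∎

**Remark 3.5.** Suppose that $f$ is convex with an $L$-Lipschitz gradient on all of $H$, and that $h$ is $\rho$-Lipschitz on $H$. Then the proofs of Lemma 2.1 and Proposition 3.1 remain valid for $x,x'\in H$, because $F$, Lemma 2.3, and the inequality $f\ge0$ are used only at points of $C$. In this case Theorem 3.3 holds for every $x_0\in H$, whether or not the iterates stay in $C$.
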